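# The Exact Cost of Uncaptured Information: Minimax Diffusion Model Training from Partial Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial views of data, such as image patches, are plentiful, while full samples are scarce. Bootstrapping diffusion (Ma, 2025) learns a model from the views and fits the residual on the full samples. It is motivated by the claim that the number $n$ of full samples needed is proportional to the information $\kappa$ that the views fail to capture. We determine the true dependence, with exact leading constants, in dimension $m$ and throughout the range $\log m\ll\kappa\lesssim m$. We work in coordinates where the view model is Gaussian. For $\kappa\ll m$, the minimax error of the residual denoiser, integrated over diffusion times beyond $t$, is $[e^{-2t}\kappa-(1-e^{-2t})\log n]_++o(\kappa)$. The minimax Wasserstein error for clean data is $\sqrt{2(\kappa+\log n)}-\sqrt{2\log n}+o(\sqrt\kappa)$. Thus it is the logarithm of the sample size that is proportional to the uncaptured information. No smoothness or parametric structure is assumed. The proof shows that every noised distribution in the class is close to a mixture of bounded-degree polynomial generators, and it finds the sharp exponent for the number of components.

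## 1 Introduction

High-resolution images and long videos are expensive to collect, whereas patches and clips are cheap. Ma (2025) proposed training denoisers on such partial views, combining them, and using the few full samples only for a residual denoiser. That paper relates the energy of the residual to the KL divergence between the data and the view model. It then argues that the required number of full samples is proportional to this divergence, and that the method is nearly first-order optimal. Its bounds, however, involve the unknown approximation error and complexity of a network class, and no lower bound is given.

We answer the underlying question: **if the views are known perfectly and miss $\kappa$ nats, what can be learned from $n$ full samples?**

Let $\rho=e^{-t}$ be the signal coefficient at diffusion time $t$. We prove that the optimal integrated denoising error is, up to $o(\kappa)$,
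$$
\left[-\frac m2\log\Big(\rho^2e^{-2\kappa/m}+(1-\rho^2)\,n^{2/m}\Big)\right]_+ .
$$
For $n=1$, this is the bound given by the entropy power inequality. In general, $n$ samples act as if they multiplied the entropy power of the noise by $n^{2/m}$. With $s=\rho^2/(1-\rho^2)$, the error vanishes to first order exactly when $\log n$ reaches
$$
\Phi_t(\kappa)=\frac m2\log\Big(1+s\,\big(1-e^{-2\kappa/m}\big)\Big). \tag{1}
$$
For $\kappa\ll m$, the threshold is asymptotic to $s\kappa$ and does not depend on the dimension. As $\kappa/m$ grows, it approaches the channel capacity $\frac m2\log(1+s)$, at which memorizing the samples suffices. The views can therefore reduce the exponent from order $m$ to order $\kappa$. On the other hand, $e^{o(\kappa)}$ full samples give no first-order improvement in the worst case.

The upper bound is the difficult direction. A distribution in our class can be a Gaussian restricted to an essentially arbitrary set of measure $e^{-\kappa}$. Expanding its noised density in Hermite polynomials up to degree of order $\kappa$ takes $\exp(\Theta(\kappa\log(m/\kappa)))$ coefficients when $\kappa\ll m$. This misses even the order of the exponent.

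Our contributions are the following.

- We find the minimax denoising error and the minimax Wasserstein error to first order, uniformly in $n$ (Theorems 1 and 2).
- We show that an early-stopped model followed by a scalar rescaling is minimax for clean data. The upper bound extends to every Lipschitz generator trained on arbitrary views (Corollary 3).
- We prove a structure theorem for subsets of Gaussian space, which gives the covering estimate behind both results (Theorems 4 and 5).

## 2 Related Work

Ambient diffusion (Daras et al., 2023) and the sensing theorems of Tachella, Chen and Davies (2023) concern corrupted data that determine the clean model. Daras, Cherapanamjeri and Daskalakis (2025) combine clean and noisy samples, with theory for Gaussian mixtures. In our setting, as in Ma (2025), the views do not determine the distribution.

Minimax analyses of diffusion models usually fix the dimension and assume smoothness (Oko, Akiyama and Suzuki, 2023). Gaussian-smoothed empirical measures can require exponentially many samples in the dimension (Goldfeld et al., 2020). Biroli et al. (2024) describe the corresponding memorization transition. These works do not give the optimal risk in terms of the information missed by a reference model.

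Our structure theorem is closest to results on decompositions of measures. Eldan (2018) obtains mixtures of nearly Gaussian or nearly product measures when the set of gradients has low complexity. Eldan, Lehec and Shenfeld (2020) approximate measures with small log-Sobolev deficit by Gaussian mixtures. Austin (2018) decomposes a measure into concentrated pieces, whose number is exponential in its total correlation. For learning, we also need short descriptions of the pieces and the sharp exponent, without an assumption on gradient complexity or deficit.

Several ingredients are borrowed. Random codes and soft covering go back to Wyner (1975). The Gaussian curves in our formulas also occur in the information bottleneck (Chechik et al., 2005) and in information-constrained transport (Bai, Wu and Özgür, 2023). Starting Langevin dynamics from samples of a multimodal target is studied by Koehler and Vuong (2024). Time-averaged Fisher information as a measure of local equilibrium is used by Balasubramanian et al. (2022). We also use the familiar fact that Hamiltonian Monte Carlo samples a standard Gaussian exactly in a quarter period.

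## 3 Preliminary

### 3.1 Diffusion models

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. For $X\sim\mu$ and an independent $Z\sim\gamma$, let $\mu_t$ be the law of
$$
X_t=\rho X+\sqrt{1-\rho^2}\,Z,\qquad \rho=e^{-t}.
$$
The signal-to-noise ratio is $s=\rho^2/(1-\rho^2)$. We write
$$
H(\mu)=\mathrm{KL}(\mu\|\gamma),\qquad 
\mathcal I(\mu\|\nu)=\mathbb E_\mu\Big|\nabla\log\frac{d\mu}{d\nu}\Big|^2,\qquad 
\mathcal I(\mu)=\mathcal I(\mu\|\gamma).
$$
All densities are relative to $\gamma$. We write $c\cdot\mu$ for the law of $cX$, and $W_1,W_2$ for the Euclidean Wasserstein distances.

### 3.2 Covering numbers and estimation

Two standard results convert finite covers into estimators. Let $\mathcal Q$ be a finite set of probability measures, and suppose that we have $n$ samples of $\mu$.

The progressive mixture $\widehat Q$ (Yang, 2000; Catoni, 2004) satisfies
$$
\mathbb E\,\mathrm{KL}(\mu\|\widehat Q)\le\min_{Q\in\mathcal Q}\mathrm{KL}(\mu\|Q)+\frac{\log|\mathcal Q|}{n+1}. \tag{2}
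$$

The minimum-distance estimator of Yatracos (1985) can be run with one optimal 1-Lipschitz test function for each pair in $\mathcal Q$. If $\mathbb E_\mu e^{|X|^2/4m}\le3$, the sub-Gaussian maximal inequality shows that it returns $\widehat Q\in\mathcal Q$ with
$$
\mathbb E\,W_1(\mu,\widehat Q)\le3\min_{Q\in\mathcal Q}W_1(\mu,Q)+C\sqrt{m\log|\mathcal Q|/n}. \tag{3}
$$

### 3.3 Notation and additional assumptions

The coordinates are partitioned into patches of dimension at most $b$. Partial data are unlimited, so the law of each patch is known.

**Assumption 1 (views).** Under the data distribution $P$, each patch is standard Gaussian.

For patch laws with densities, this is a choice of coordinates: each patch is mapped invertibly to the Gaussian latent of its own model. Noise and distances are measured in these coordinates. The view model, which generates the patches independently, becomes $\gamma$. The residual score is $v_t=\nabla\log(dP_t/d\gamma)$.

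The ratio $p=dP/d\gamma$ does not depend on this choice of coordinates. We call $\log p(X)$ the *uncaptured information*. Its mean is the total correlation of the patches.

**Assumption 2 (uncaptured information).** With $P$-probability at least $1-m^{-2}$,
$$
\log p(X)\le\kappa\quad\text{and}\quad |X|^2\le(1+\zeta)m,\qquad\text{where }\zeta=1/\log m .
$$

The second condition only asks the squared norm not to exceed its mean appreciably. Let $\mathcal P_\kappa$ be the class of all distributions satisfying Assumptions 1 and 2.

**Assumption 3 (regime).** We let $m\to\infty$ with $\kappa/\log m\to\infty$, $b/m\to0$, and $\kappa\le\kappa_0m$ for an arbitrary fixed $\kappa_0$.

The minimax risks, over all estimators based on $n\ge1$ full samples, are
$$
\mathcal R_{\rm KL}(n,t)=\inf_{\widehat P}\sup_{P\in\mathcal P_\kappa}\mathbb E\,\mathrm{KL}(P_t\|\widehat P),\qquad
\mathcal R_{W_j}(n)=\inf_{\widehat P}\sup_{P\in\mathcal P_\kappa}\mathbb E\,W_j(P,\widehat P).
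$$
Define
$$
L_t(R)=-\frac m2\log\big(\rho^2e^{-2\kappa/m}+(1-\rho^2)e^{2R/m}\big),
$$
and, for $R\ge0$,
$$
\alpha=\arccos e^{-R/m},\qquad \beta=\arccos e^{-(R+\kappa)/m},\qquad F(R)=\sqrt m\,\sin(\beta-\alpha).
$$
Direct substitution in (1) gives
$$
\Phi_t\big(\kappa-L_t(R)\big)-L_t(R)=R \quad(R\ge-\kappa),\qquad 
R=\Phi_t(\kappa)\iff \sin\alpha=\rho\sin\beta. \tag{4}
$$

## 4 Bootstrapping with a Dictionary of Generators

Our estimator keeps the two stages of bootstrapping diffusion. The views supply the reference model, and the full samples select a correction. Corrections come from the data-independent dictionary of Theorem 5, whose elements are close to mixtures of polynomial generators.

**Algorithm 1.**

1. Use the patch models to map the full samples to Gaussian coordinates.
2. For denoising, take the prescribed time $t$. For clean generation, choose $t$ with $\Phi_t(\kappa)$ slightly below $\log n$.
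3. Form a finite family of mixtures of $\gamma$ and dictionary elements.
4. Noise the full samples to time $t$.
5. For denoising, aggregate the family using (2). For clean generation, select a member using (3) and rescale it by $\cos(\beta-\alpha)$, evaluated at $R=\Phi_t(\kappa)$.

Appendix D specifies the families. The procedure is statistically optimal, and we make no claim about its running time.

## 5 Theoretical Analysis

We first relate the KL risk to denoising, then state the minimax theorems, and finally give the structural results behind them.

### 5.1 Residual denoising error and KL divergence

For measures with finite second moments, the relative de Bruijn identity (Verdú, 2010) reads $\mathrm{KL}(\mu\|\nu)=\int_0^\infty\mathcal I(\mu_r\|\nu_r)\,dr$. An estimate $\widehat P$ of $P_t$ therefore gives residual scores $\widehat v_r=\nabla\log(d\widehat P_{r-t}/d\gamma)$ with
$$
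\int_t^\infty\mathbb E_{P_r}|\widehat v_r-v_r|^2\,dr=\mathrm{KL}(P_t\|\widehat P).
$$
By Tweedie's formula, the left side is a weighted excess denoising loss.

Conversely, under any prior, the Bayes estimate of $v_r$ is the residual score of the posterior mean of $P_r$. The two losses thus have the same Bayes risk. Our lower bound is Bayesian, so Theorem 1 also holds for the integrated score loss, over all score estimators.

### 5.2 Exact minimax errors

**Theorem 1 (denoising).** Under Assumption 3, for every fixed $t>0$ and uniformly in $n\ge1$,
$$
\mathcal R_{\rm KL}(n,t)=[L_t(\log n)]_++o(\kappa).
$$

**Theorem 2 (clean generation).** Under Assumption 3, for $j=1,2$ and uniformly in $n\ge1$,
$$
\mathcal R_{W_j}(n)=F(\log n)+o(\sqrt\kappa).
$$

*Proof.* The upper bounds are proved in Appendix D and the lower bounds in Appendix E. ∎

When $\kappa=o(m)$, these expressions reduce to those in the abstract. For example, the view model alone has worst-case Wasserstein error $(1+o(1))\sqrt{2\kappa}$. Reducing it to a fixed fraction $\eta\in(0,1)$ of that value takes
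$$
\log n=\left(\frac{(1-\eta^2)^2}{4\eta^2}+o(1)\right)\kappa .
$$

The upper bound also covers overlapping patches, low-resolution data, and any other way of obtaining the reference model.

**Corollary 3 (arbitrary views).** Let $\Psi:\mathbb R^m\to\mathbb R^{m'}$ be a known $\Lambda$-Lipschitz generator, where $m\ge2$ and $\kappa/\log m\to\infty$. There is an estimator such that every distribution $P\le e^\kappa\,\Psi_\#\gamma$ satisfies
$$
\mathbb E\,W_2(P,\widehat P)\le\Lambda\left(\sqrt{2(\kappa+\log n)}-\sqrt{2\log n}+o(\sqrt\kappa)\right).
$$

*Proof.* See Appendix D. ∎

### 5.3 Structure of the residual

Write $d_A(x)=\operatorname{dist}(x,A)$. The next theorem says that a set whose neighborhoods grow slowly lies next to a well-spread measure with a short description.

**Theorem 4 (structure).** Fix $s,\epsilon>0$. Under Assumption 3, there are a constant $C$ and, for all large $m$, a set $\mathcal N$ of probability measures with $\log|\mathcal N|\le m^C$ that has the following property.

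Let $0\le\theta\le\sqrt{3s\kappa}$, and let $A\subseteq\{|x|^2\le(1+\sqrt\zeta)m\}$ be a Borel set with
$$
\gamma(A)\ge e^{-2\kappa},\qquad \int e^{-\theta d_A-sd_A^2/2}\,d\gamma\le m^4\gamma(A). \tag{5}
$$
Then some probability measure

- (a) is supported on $\{d_A\le\epsilon\sqrt\kappa\}$;
- (b) has density at most $(1+\theta^2/m)^{m/2}e^{\epsilon\kappa}$;
- (c) is within $W_1$-distance $\epsilon\sqrt\kappa$ of a member of $\mathcal N$.

The members of $\mathcal N$ are images of a Gaussian under polynomial maps of degree at most $C$.

*Proof.* See Appendix B. ∎

The proof builds a smooth potential well around $A$. A quarter period of Hamiltonian dynamics nearly forgets the starting point. Langevin dynamics then reaches local equilibrium in a time independent of the dimension. Local equilibrium gives the sharp density bound, and the bounded running time gives the bounded degree.

### 5.4 Covering the noised distributions

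Let $P'$ be $P$ conditioned on the event in Assumption 2. Its density is at most $e^{\kappa+1}$. In the upper bounds we rename $\kappa+1$ as $\kappa$, which does not affect the theorems.

Fix $t$, and let $q$ be the density of $P'_t$. For $X\sim P'$, let $\mu^y$ be the law of $(X-\rho y)/\sqrt{1-\rho^2}$ given $X_t=y$. For integers $a\in[-\log m,\kappa]$, put
$$
E_a=\Big\{y:\ a\le\log q(y)<a+1,\ \ \max\big(|y|^2,\ \mathbb E_{\mu^y}|z|^2\big)\le(1+\sqrt\zeta)m\Big\}.
$$
If $P'_t(E_a)\ge m^{-2}$, we call $P^{(a)}=P'_t(\,\cdot\mid E_a)$ a *layer of height $a$*. There are at most $2\kappa$ layers. Each belongs to the convex set $\mathcal B$ of probability measures with density at most $e^{2\kappa}$.

**Theorem 5 (covering).** Fix $t,\epsilon>0$. Uniformly over $P$ satisfying Assumption 2, the layers carry mass $1-o(1)$. For all large $m$ and every real $R$, there is a set $\mathcal M_R\subset\mathcal B$, independent of $P$, with
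$$
\log(1+|\mathcal M_R|)\le e^{R+\epsilon\kappa},
$$
such that every layer with $\Phi_t(\kappa-a)-a\le R$ is within $W_2$-distance $\epsilon\sqrt\kappa$ of a member of $\mathcal M_R$.

*Proof.* See Appendix C. ∎

## 6 Conclusion and Future Work

We determined the first-order value of full samples when partial views miss $\kappa\gg\log m$ nats. A sample size proportional to $\kappa$ does not suffice. For $\kappa\ll m$, the required sample size is exponential in $\kappa$, with rate equal to the signal-to-noise ratio at the stopping time. Practical success with very few full samples must therefore use structure beyond the size of the residual.

Our constants are sharp for the Gaussian coordinates of the view model and for a high-probability bound on the uncaptured information. The proof gives slow convergence, because the degree in Theorem 4 grows quickly as $\epsilon\to0$. Exact constants in pixel space, bounds that assume only a bound on the mean information, and efficient algorithms are not addressed here.

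# Appendix

## A Auxiliary lemmas used in the proofs

We use the following published facts.

**(F1)** $W_2(\mu,\gamma)^2\le2H(\mu)$ (Talagrand, 1996).

**(F2)** $\frac d{dr}H(\mu_r)=-\mathcal I(\mu_r)$, and the curve $\mu_r$ has $W_2$-speed at most $\sqrt{\mathcal I(\mu_r)}$ (Otto and Villani, 2000). In particular, $W_2(\mu,\mu_\tau)^2\le\tau H(\mu)$.

**(F3)** Let $\pi\propto e^g\gamma$, where $g$ is smooth and $\|\nabla^2g\|_{\rm op}\le\lambda$ with $\lambda\ge1$. Let $\nu^r$ be the law at time $r$ of the Langevin diffusion
$$
dY=(-Y+\nabla g(Y))\,dr+\sqrt2\,dB .
$$
Entropy dissipation and the log-Harnack inequality (Wang, 2010) give
$$
\int_1^\infty\mathcal I(\nu^r\|\pi)\,dr\le\mathrm{KL}(\nu^1\|\pi)\le\lambda W_2(\nu^0,\pi)^2 .
$$
For the forward process, joint convexity of KL gives $\mathrm{KL}(\mu_h\|\nu_h)\le W_2(\mu,\nu)^2/(4h)$.

**(F4)** Suppose $\mathbb E_\mu|X|^2=mM$. The Fisher information of $\mu$ relative to Lebesgue measure is $J(\mu)=\mathcal I(\mu)+(2-M)m$. The differential entropy of $\mu$ is at least $\frac m2\log(2\pi e\,m/J(\mu))$, and
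$$
1/J(\mu_t)\ge\rho^2/J(\mu)+(1-\rho^2)/m
$$
(Stam, 1959; Blachman, 1965).

**Lemma 6.** If $\mathbb E_\mu|X|^2=mM$, then
$$
H(\mu)\le\frac m2\log\big(1+\mathcal I(\mu)/m\big)+\frac12(M-1)_+\,\mathcal I(\mu).
$$

*Proof.* Put $x=\mathcal I(\mu)/m$. By (F4), $2H(\mu)/m\le M-1+\log(1+x-(M-1))$. By concavity, the logarithm is at most $\log(1+x)-(M-1)/(1+x)$. ∎

**Lemma 7.** For $\mu,\nu\in\mathcal B$, we have $W_2(\mu,\nu)^2\le17\sqrt\kappa\,W_1(\mu,\nu)+3$.

*Proof.* Take an optimal $W_1$ coupling. Pairs at distance at most $\sqrt\kappa$ have total squared cost at most $\sqrt\kappa\,W_1$. The other pairs have mass $\eta\le W_1/\sqrt\kappa$. Their normalized marginals have density at most $e^{2\kappa}/\eta$. By (F1), they can be recoupled at cost at most $8\eta(2\kappa+\log(1/\eta))\le16\sqrt\kappa\,W_1+3$. ∎

**Lemma 8.** Suppose $\mathbb E_\mu|X|^2=m$ and $H(\mu)\le\kappa$. For $t\in(0,\infty]$, let $\alpha,\beta$ correspond to $R=\Phi_t(\kappa)$. Then
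$$
W_2\big(\mu,\ \cos(\beta-\alpha)\cdot\mu_t\big)\le F(R).
$$

*Proof.* It suffices to treat finite $t$, since $t=\infty$ follows by a limit. Define acute angles by $\tan^2\alpha_r=\mathcal I(\mu_r)/m$ and $\sin\beta_r=e^{-r}\sin\beta$. Then $\dot\beta_r=-\tan\beta_r$, and $\beta_t=\alpha$ by (4). Hence
$$
\int_0^t\tan\beta_r\,dr=\beta-\alpha,\qquad 
\int_0^t\tan^2\beta_r\,dr=\frac\kappa m\ge\int_0^t\tan^2\alpha_r\,dr,
$$
where the inequality follows from (F2).

By (F4), $e^r\sin\alpha_r$ is nonincreasing. There is therefore $r_0\in[0,t]$ such that $\alpha_r\ge\beta_r$ before $r_0$ and $\alpha_r\le\beta_r$ after it. Since $1/\tan\beta_r$ is increasing,
$$
\int_0^t(\tan\alpha_r-\tan\beta_r)\,dr
\le\int_0^t\frac{\tan^2\alpha_r-\tan^2\beta_r}{2\tan\beta_r}\,dr
\le\int_0^t\frac{\tan^2\alpha_r-\tan^2\beta_r}{2\tan\beta_{r_0}}\,dr\le0 .
$$
So the curve $(\mu_r)_{r\le t}$ has length at most $\sqrt m(\beta-\alpha)$.

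Glue optimal couplings along a partition of $[0,t]$. All the resulting random variables lie on the sphere of radius $\sqrt m$ in $L^2$. The triangle inequality for angles, with mesh tending to zero, shows that an optimal coupling $(X,X')$ of $\mu$ and $\mu_t$ has $\mathbb E\langle X,X'\rangle\ge m\cos(\beta-\alpha)$. Expanding $\mathbb E|X-\cos(\beta-\alpha)X'|^2$ finishes the proof. ∎

## B Proof of Theorem 4

Fix a small $\delta>0$. Constants $c_i$ depend only on $s$ and $\kappa_0$. Constants $C$, and the parameters $\lambda,\tau,T,k$ below, may also depend on $\delta$. Write $d=d_A$.

**Step 1: a smooth potential.** Define
$$
g_0=-\min\big\{(\theta+\delta\sqrt\kappa)d+sd^2/2,\ 4\kappa\big\},\qquad u=\min\{\delta\sqrt\kappa\,d,\ \kappa\}.
$$
The function $g_0$ vanishes on $A$ and is $G$-Lipschitz with $G=c_1\sqrt\kappa$. Since $e^{g_0+u}\le e^{-\theta d-sd^2/2}+e^{-3\kappa}$, condition (5) gives
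$$
\int e^{g_0+u}\,d\gamma\le2m^4\gamma(A). \tag{6}
$$

For $\lambda\ge1$, take the Lasry–Lions (1986) regularization
$$
g_1(x)=\sup_z\inf_y\Big[g_0(y)+\frac\lambda4|y-z|^2-\frac\lambda2|z-x|^2\Big].
$$
It takes values in $[-4\kappa,0]$, is $G$-Lipschitz, has $\lambda$-Lipschitz gradient, and satisfies $g_0-G^2/\lambda\le g_1\le g_0$.

The optimizations can be restricted to $|z-x|\le G/\lambda$ and $|y-z|\le2G/\lambda$. Thus $g_1$ inherits local Lipschitz bounds from $g_0$. For $\lambda>3c_1/\delta$,
$$
|\nabla g_1|\le\theta':=\theta+(1+2s)\delta\sqrt\kappa\qquad\text{on }\{d\le\delta\sqrt\kappa\}. \tag{7}
$$

Let $O_\tau f(x)=\mathbb Ef(e^{-\tau}x+\sqrt{1-e^{-2\tau}}Z)$, and put $g=O_\tau g_1$. Then
$$
|\nabla g|\le O_\tau|\nabla g_1|\le G,\qquad \|\nabla^2g\|_{\rm op}\le\lambda,\qquad \|\nabla^2g\|_{\rm HS}^2\le\frac{G^2}{2\tau}. \tag{8}
$$
The last bound is Bessel's inequality applied to
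$$
\nabla^2g(x)=\frac{e^{-2\tau}}{\sqrt{1-e^{-2\tau}}}\,\mathbb E\big[\nabla g_1(e^{-\tau}x+\sqrt{1-e^{-2\tau}}Z)\,Z^\top\big].
$$

**Step 2: the Gibbs measure stays near $A$.** Let $\pi\propto e^g\gamma$. Use $\gamma(\,\cdot\mid A)$ in the Gibbs variational principle. With (F2), this gives
$$
\log\int e^g\,d\gamma\ge\log\gamma(A)-G^2/\lambda-G\sqrt{2\tau\kappa}.
$$
In the other direction,
$$
\log\int e^g\,d\gamma=\mathbb E_{\pi_\tau}g_1-H(\pi)\le\mathbb E_{\pi_\tau}g_0-H(\pi_\tau)\le\log\int e^{g_0+u}\,d\gamma-\mathbb E_{\pi_\tau}u .
$$
By (6), $\mathbb E_{\pi_\tau}u\le G^2/\lambda+G\sqrt{2\tau\kappa}+\log(2m^4)$. Choose $\lambda$ large and $\tau\le\delta^4/4$ small, so that this is at most $\delta^4\kappa$ for large $m$. Markov's inequality gives $\pi_\tau(d>\delta\sqrt\kappa)\le\delta^2$.

Also $H(\pi)\le4\kappa$, so $W_2(\pi,\pi_\tau)^2\le\delta^4\kappa$. Together with (7) and (8), this yields
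$$
\pi(d>2\delta\sqrt\kappa)\le2\delta^2,\qquad \mathbb E_\pi(|\nabla g|-\theta')_+^2\le\delta^2G^2. \tag{9}
$$

**Step 3: local equilibrium in bounded time.** Fix $x_0$, draw $V\sim\gamma$, and solve
$$
\ddot x=-x+\nabla g(x),\qquad x(0)=x_0,\quad \dot x(0)=V,
$$
up to the first positive zero $r_*$ of the cosine. Variation of constants gives
$$
x(r_*)=V+\xi_0,\qquad \xi_0=\int_0^{r_*}\cos(r)\,\nabla g(x(r))\,dr,\qquad |\xi_0|\le G .
$$
For every $x_0$, the law of $x(r_*)$ is therefore within $W_2$-distance $G+\sqrt{8\kappa}$ of $\pi$.

Start the Langevin diffusion of (F3) at $Y_0=x(r_*)$, and let $\nu_{x_0,\sigma}$ be the law of $Y_\sigma$. Now draw $x_0\sim\pi$ and, independently, $\sigma$ uniformly from $[1,1+T]$. The Hamiltonian flow preserves $\pi\otimes\gamma$ and the diffusion preserves $\pi$. Hence, using (F3),
$$
\mathbb E\,\nu_{x_0,\sigma}=\pi,\qquad 
\mathbb E\,\mathcal I(\nu_{x_0,\sigma}\|\pi)\le\frac{\lambda(G+\sqrt{8\kappa})^2}{T}\le\frac{\delta^2\kappa}4
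$$
for a sufficiently large constant $T$.

By (9) and three applications of Markov's inequality, some $\nu=\nu_{x_0,\sigma}$ satisfies
$$
\mathcal I(\nu\|\pi)\le\delta^2\kappa,\qquad \nu(d>2\delta\sqrt\kappa)\le8\delta^2,\qquad \mathbb E_\nu(|\nabla g|-\theta')_+^2\le4\delta^2G^2. \tag{10}
$$
Fix this $x_0$ and $\sigma$. The triangle inequality gives
$$
\sqrt{\mathcal I(\nu)}\le\sqrt{\mathcal I(\nu\|\pi)}+\|\nabla g\|_{L^2(\nu)}\le\theta+c_2\delta\sqrt\kappa. \tag{11}
$$

**Step 4: a short description of $\nu$.** We have
$$
Y_\sigma=\underbrace{e^{-\sigma}V+\sqrt2\int_0^\sigma e^{r-\sigma}\,dB_r}_{\text{linear part}}
+\underbrace{e^{-\sigma}\xi_0+\int_0^\sigma e^{r-\sigma}\nabla g(Y_r)\,dr}_{\xi}.
$$
Replace $B$ by its piecewise-linear interpolation on $m^2$ equal intervals. The expected squared uniform error is $O(\log m/m)$. By Gronwall's inequality, the endpoint changes by $o(1)$ in $L^2$. The new endpoint is a function $\Gamma(Z)$ of a standard Gaussian vector in dimension $D=m+m^3$.

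By (8) and Gronwall's inequality, the Jacobians of $x(r)$ and $Y_r$ with respect to $Z$ have operator norm at most $C$. This has two consequences.

First, $\Gamma$ is $C$-Lipschitz. The Gaussian Poincaré inequality and the $L^2$ approximation give
$$
\operatorname{Var}_\nu f\le C\qquad\text{for every 1-Lipschitz } f. \tag{12}
$$

Second, differentiating the integrals defining $\xi_0$ and $\xi$ gives
$$
\|D\xi\|_{\rm HS}^2\le C\sup\|\nabla^2g\|_{\rm HS}^2\le C\kappa .
$$
If $\xi^{(j)}$ is the Hermite component of degree $j$, then $\sum_jj\,\mathbb E|\xi^{(j)}|^2=\mathbb E\|D\xi\|_{\rm HS}^2$. Truncating $\Gamma$ at a sufficiently large constant degree $k$ therefore changes it by at most $\delta\sqrt\kappa$ in $L^2$.

The truncated map has $L^2$ norm at most $m$, in a space of dimension $m\binom{D+k}k$. Take a 1-net of this ball, and let $\mathcal N$ consist of the corresponding laws. This set does not depend on $A$ or $\theta$, and
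$$
\log|\mathcal N|\le m^C,\qquad W_1(\nu,\mathcal N)\le\delta\sqrt\kappa+2. \tag{13}
$$

**Step 5: the density bound.** By (10), $|x|\le\sqrt{(1+\sqrt\zeta)m}+2\delta\sqrt\kappa$ with $\nu$-probability at least $1/2$. By (12), it follows that $\mathbb E_\nu|x|^2\le(1+c_3\delta)m$. Lemma 6 and (11) now give
$$
H(\nu)\le H_0:=\frac m2\log(1+\theta^2/m)+c_4\delta\kappa\le c_5\kappa .
$$

Put $\ell=\log(d\nu/d\gamma)$. Since $\mathbb E_\nu\ell_+\le H_0+1$, for small $\delta$ and large $m$ we have
$$
\nu(\ell\le H_0+\delta\kappa)\ge\frac{\delta\kappa-1}{H_0+\delta\kappa}\ge9\delta^2 .
$$
Condition $\nu$ on $\{\ell\le H_0+\delta\kappa,\ d\le2\delta\sqrt\kappa\}$, which has probability at least $\delta^2$ by (10). The resulting measure has density at most $\delta^{-2}e^{H_0+\delta\kappa}$. By (12) and Cauchy–Schwarz, its $W_1$-distance from $\nu$ is at most a constant. With (13), this proves (a), (b) and (c) when $\delta$ is small enough. ∎

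## C Proof of Theorem 5

**Mass of the layers.** Given $X\sim P'$, the vectors $X_t$ and $(X-\rho X_t)/\sqrt{1-\rho^2}$ have squared norms with mean at most $(1+\zeta)m$ and variance $O(m)$. For either vector $U$, this gives $\mathbb E(|U|^2/m-1)_+\le2\zeta$. By Jensen's and Markov's inequalities, the norm conditions in $E_a$ fail with probability at most $4\sqrt\zeta$.

Moreover, $P'_t(q<e/m)\le e/m$. The sets $E_a$ of mass below $m^{-2}$ have total mass at most $2\kappa/m^2$. This proves the first claim.

**Growth of neighborhoods.** We have $q(y)=\int p'(\rho y+\sqrt{1-\rho^2}z)\,d\gamma(z)$, where $p'\le e^\kappa$ is the density of $P'$. Hence $H(\mu^y)\le\kappa-\log q(y)$. Let $w$ be the mean of $\mu^y$. A Gaussian shift and Jensen's inequality give
$$
q(y+h)=q(y)\,\mathbb E_{\mu^y}e^{\sqrt s\langle h,z\rangle-s|h|^2/2}\ge q(y)\,e^{-\sqrt s|w||h|-s|h|^2/2}.
$$
Write $\mathbb E_{\mu^y}|z|^2=mM$. The Gaussian maximum-entropy bound gives
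$$
H(\mu^y)\ge\mathrm{KL}\big(\mu^y\,\|\,N(0,MI_m)\big)\ge-\frac m2\log\Big(1-\frac{|w|^2}{mM}\Big).
$$
For $y\in E_a$, it follows that
$$
s|w|^2\le\theta_a^2:=s(1+\sqrt\zeta)\,m\big(1-e^{-2(\kappa-a)/m}\big)\le3s\kappa .
$$
Consequently, every nonempty $A\subseteq E_a$ satisfies
$$
q\ge\exp\big(a-\theta_ad_A-sd_A^2/2\big)\quad\text{on }\mathbb R^m. \tag{14}
$$
If $P'_t(A)\ge m^{-3}$, then $\gamma(A)\ge e^{-a-1}m^{-3}$. Integrating (14) then verifies (5).

**A layer is close to a mixture.** Apply Theorem 4 with accuracy $\delta$, and fix a layer $P^{(a)}$. Let $S=\{d_{E_a}\le\delta\sqrt\kappa\}$. By (14), $\gamma(S)\le e^{-a+c\delta\kappa}$, where $c$ depends only on $s$.

Call a probability measure *admissible* if it is supported on $S$ and has density at most
$$
K=\exp\big(\Phi_t(\kappa-a)+2\delta\kappa\big).
$$
For each member of $\mathcal N$ that is within $W_1$-distance $\delta\sqrt\kappa$ of an admissible measure, choose one such measure. Denote the resulting finite family by $(\nu_j)$.

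Let $f$ be 1-Lipschitz, and put $A=E_a\cap\{f\ge\mathbb E_{P^{(a)}}f-1\}$. The oscillation of $f$ on $E_a$ is at most $3\sqrt m$. Thus $P^{(a)}(A)\ge1/(1+3\sqrt m)$, and $P'_t(A)\ge m^{-3}$.

Theorem 4 supplies an admissible measure under which $f\ge\mathbb E_{P^{(a)}}f-1-\delta\sqrt\kappa$ almost surely. Some $\nu_j$ is within $2\delta\sqrt\kappa$ of this measure, so
$$
\max_j\mathbb E_{\nu_j}f\ge\mathbb E_{P^{(a)}}f-4\delta\sqrt\kappa .
$$
By the minimax theorem and Kantorovich duality, some mixture $\bar\nu=\sum_jw_j\nu_j$ satisfies $W_1(P^{(a)},\bar\nu)\le4\delta\sqrt\kappa$.

**Few components suffice.** Suppose $\Phi_t(\kappa-a)-a\le R$. Since an admissible measure exists,
$$
1\le K\gamma(S)\le e^{R+(c+2)\delta\kappa}. \tag{15}
$$
Draw $N=\lceil m^2e^{R+(c+2)\delta\kappa}\rceil$ independent indices with probabilities $w_j$, and average the corresponding measures. Each component has squared $L^2(\gamma)$ norm at most $K$. By Cauchy–Schwarz, the expected total variation distance from $\bar\nu$ is at most $\sqrt{K\gamma(S)/N}\le1/m$.

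The set $S$ has diameter $O(\sqrt m)$. Replacing each component by its associated member of $\mathcal N$, we conclude that $P^{(a)}$ is within $W_1$-distance $6\delta\sqrt\kappa$ of a uniform mixture of $N$ members of $\mathcal N$.

There are at most $|\mathcal N|^N$ such mixtures. For each one that is this close to a qualifying layer of some $P$, put one such layer in $\mathcal M_R$. If no layer qualifies, $\mathcal M_R$ is empty. Otherwise, (15) gives
$$
\log(1+|\mathcal M_R|)\le m^Ce^{R+(c+2)\delta\kappa}.
$$
Every qualifying layer is within $W_1$-distance $12\delta\sqrt\kappa$ of $\mathcal M_R$. Apply Lemma 7, take $\delta$ small, and use $\log m=o(\kappa)$. ∎

## D Proofs of the upper bounds

To prove uniformity in $n$, it suffices to consider sequences along which $\kappa/m$ converges and $\log n/\kappa\to x\in[0,\infty]$.

We have $L_t(R)\le0$ for $R\ge s\kappa$, and $F(R)\le\kappa/\sqrt{2R}$. When $x=\infty$, the lower bounds are therefore trivial, and the upper bounds follow from the finite case by discarding samples. In this appendix and the next we assume $x<\infty$.

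The quantities $L_t(R)/\kappa$, $\Phi_t(\kappa)/\kappa$ and $F(R)/\sqrt\kappa$ are continuous functions of $t$, $R/\kappa$ and $\kappa/m$. They extend continuously to $\kappa/m=0$.

The upper bounds use Assumption 1 only through its consequences
$$
\mathbb E_Pe^{|X|^2/4m}\le2,\qquad \mathbb E_P|X|^2=m+O(\sqrt m). \tag{16}
$$
The first follows from Jensen's inequality. Write $P=(1-\eta)P'+\eta P''$ with $\eta\le m^{-2}$. By (16) and Cauchy–Schwarz, $\eta\,\mathbb E_{P''}|X|^2=O(1)$. Using (F3) for the last estimate, we obtain
$$
W_2(P,P')=O(1),\qquad \mathbb E_{P'}|X|^2=m+O(\sqrt m),\qquad \eta H(P''_t)=O(1). \tag{17}
$$

### D.1 Theorem 1

Fix $h\in(0,t)$ and a small $\epsilon$. Apply Theorem 5 at time $t-h$, with $R=\log n-2\epsilon\kappa$.

Let $\mathcal Q$ consist of the uniform mixtures of $J=\lceil2\kappa\rceil+2$ measures $Q_h$, with $Q\in\mathcal M_R\cup\{\gamma\}$ and repetitions allowed. Then $\log|\mathcal Q|\le Jne^{-\epsilon\kappa}=o(n)$.

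Decompose $P_{t-h}$ into its layers, the remainder of $P'_{t-h}$, and $P''_{t-h}$. Run each part forward by time $h$, and approximate it as follows.

- A layer with $a\ge L_{t-h}(R)$ qualifies in Theorem 5, by (4) and monotonicity in $a$. By (F3), its divergence from some $Q_h$ is at most $\epsilon^2\kappa/(4h)$.
- Any other layer has divergence from $\gamma$ at most $a+1+2\log m\le[L_{t-h}(R)]_++o(\kappa)$.
- The remainder has mass $w=o(1)$ under $P'_{t-h}$ and normalized density at most $e^\kappa/w$. Its weighted divergence from $\gamma$ is $o(\kappa)$.
- The last part has weighted divergence $O(1)$ from $\gamma$, by (17).

Use joint convexity of KL. Replacing the true weights by uniform weights costs at most $\log J$. Now (2) gives
$$
\mathcal R_{\rm KL}(n,t)\le[L_{t-h}(\log n-2\epsilon\kappa)]_++\frac{\epsilon^2\kappa}{4h}+o(\kappa).
$$
Let $\epsilon\to0$ and then $h\to0$. ∎

### D.2 Theorem 2

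Rescaling $P'$ to have second moment $m$ does not increase $H$. By (17), it moves $P'$ and $P'_t$ by $O(1)$ in $W_2$. Lemma 8 therefore gives
$$
W_2(P,\ c_t\cdot P'_t)\le F(\Phi_t(\kappa))+O(1), \tag{18}
$$
where $c_t=\cos(\beta-\alpha)$ is known. If $x=0$, take $t=\infty$ and output $c_\infty\cdot\gamma$.

If $x>0$, fix $t$ such that $x'=\lim\Phi_t(\kappa)/\kappa<x$. The value $x'$ can be made arbitrarily close to $x$. Take $\epsilon<(x-x')/4$ and $R=\Phi_t(\kappa)+\epsilon\kappa$. Every layer qualifies in Theorem 5, because $a\ge-\log m$.

Let $\mathcal Q\subset\mathcal B$ consist of the mixtures of at most $2\kappa+1$ members of $\mathcal M_R\cup\{\gamma\}$, with weights in $m^{-3}\mathbb Z$. Then
$$
\log|\mathcal Q|\le e^{\Phi_t(\kappa)+3\epsilon\kappa}=o(n/m).
$$
By (F1), replacing the remainder of $P'_t$ by $\gamma$ costs at most $w\sqrt{2(\kappa+\log(1/w))}=o(\sqrt\kappa)$ in $W_1$. Rounding the weights costs $o(1)$, since $\mathcal B$ has diameter at most $4\sqrt\kappa$. Hence $\min_{Q\in\mathcal Q}W_1(P_t,Q)\le2\epsilon\sqrt\kappa$.

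The measure $P_t$ satisfies the moment condition of (3), because $|X_t|^2\le|X|^2+|Z|^2$. The selected $\widehat Q$ thus has $\mathbb E\,W_1(P'_t,\widehat Q)\le7\epsilon\sqrt\kappa$. Lemma 7 gives $\mathbb E\,W_2(P'_t,\widehat Q)\le11\sqrt{\epsilon\kappa}$.

Output $c_t\cdot\widehat Q$ and use (18). Let $\epsilon\to0$ and then $x'\to x$. ∎

### D.3 Corollary 3

Given a sample $X$, draw $Z$ from $\gamma$ conditioned on $\Psi(Z)=X$. The resulting latent distribution has density at most $e^\kappa$. In particular, $\mathbb Ee^{|Z|^2/4}\le e^\kappa2^{m/2}$.

Append independent standard Gaussian coordinates until the dimension is $\bar m=(m+\lceil\kappa\rceil)^2$. The moment bound shows that the padded distribution satisfies Assumption 2 and (16). Also $\log\bar m\ll\kappa\ll\bar m$. Apply D.2, discard the added coordinates, and push the estimate forward by $\Psi$. ∎

## E Proofs of the lower bounds

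Put $R=\log n=O(\kappa)$, fix $\epsilon\in(0,1/3)$, and let $N=\lceil ne^{\epsilon\kappa}\rceil$. Draw independent centers $U=(U_1,\dots,U_N)$ from $\gamma$. Given $U$, let $P_U^0$ be the law of
$$
X^0=\sin\beta\;U_J+\cos\beta\;Z,
$$
where $J$ is uniform on $\{1,\dots,N\}$ and $Z\sim\gamma$. In this appendix, $c>0$ may depend on $\epsilon$, $x$ and $\kappa_0$.

Consider standard Gaussian vectors in dimension $k$ with coordinatewise correlation $r$. Their information density $i$, the logarithm of the ratio of the joint density to the product density, has mean $\bar\imath=-\frac k2\log(1-r^2)$. The difference $i-\bar\imath$ has the law of $r\sum_{l\le k}G_lG_l'$, for independent standard Gaussians $G_l,G_l'$. For $|\lambda|\le1$,
$$
\mathbb Ee^{\lambda(i-\bar\imath)}=(1-\lambda^2r^2)^{-k/2}\le e^{\lambda^2\bar\imath}.
$$
Therefore, whenever $\bar\imath=O(\kappa)$,
$$
\Pr(|i-\bar\imath|>\epsilon\kappa/4)\le2e^{-c\kappa}. \tag{19}
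$$

### E.1 A prior with exactly the prescribed views

The density of $P_U^0$ is $p^0_U(y)=N^{-1}\sum_je^{i(U_j;y)}$, with $\bar\imath=R+\kappa$. At $y=X^0$, the term $j=J$ contributes at most $e^{\kappa-3\epsilon\kappa/4}$, except with probability $2e^{-c\kappa}$. The other terms have total mean at most one. Hence
$$
\Pr\big(p_U^0(X^0)>e^\kappa/2\big)\le3e^{-c\kappa}. \tag{20}
$$
Averaged over $U$, the vector $X^0$ is standard Gaussian. The norm condition in Assumption 2 thus fails with probability at most $e^{-cm/\log^2m}$.

On one patch, the mean information density is at most $(b/m)(R+\kappa)=o(\kappa)$. Truncate each summand of the marginal density to the event $i\le\epsilon\kappa/2$. By (19) and a variance bound, the expected total variation distance of that marginal from the Gaussian is at most $2e^{-c\kappa}+\sqrt{e^{\epsilon\kappa/2}/N}$.

Apply to each patch, independently, the Markov kernel given by a maximal coupling of its marginal with the Gaussian. Call the result $P_U$. It satisfies Assumption 1 exactly, and
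$$
\mathbb E\,\mathrm{TV}(P_U,P_U^0)\le3me^{-c\kappa}. \tag{21}
$$
Let $\Pi_U$ be the product of the patch marginals of $P^0_U$. Data processing, the chain rule and convexity give
$$
\mathbb EH(P_U)\le\mathbb E\,\mathrm{KL}(P_U^0\|\Pi_U)\le\mathbb EH(P_U^0)\le R+\kappa. \tag{22}
$$

The density $p_U$ of $P_U$ satisfies $P_U(p_U>2p_U^0)\le2\,\mathrm{TV}(P_U,P_U^0)$. Since $\kappa\gg\log m$, bounds (20) and (21) and Markov's inequality show that $P_U\in\mathcal P_\kappa$ with probability $1-o(1)$.

On the exceptional event, redefine $P_U=\gamma$. The prior is now supported on $\mathcal P_\kappa$. We still have $\mathbb EH(P_U)\le R+\kappa$ and $\mathbb E\,\mathrm{TV}(P_U,P_U^0)=o(1)$.

### E.2 Most centers remain hidden

**Lemma 9.** Let $(S_u)$ be a measurable family of sets with $\gamma\{u:y\in S_u\}\le\omega$ for every $y$. For every estimator $\widehat P$, there is a set $S$, depending on $U$ and $\widehat P$, such that
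$$
\widehat P(S)\le2ne^{2\epsilon\kappa}\omega,\qquad \Pr(S_{U_J}\subseteq S)=1-o(1).
$$
Here $J$ is uniform and independent of $U$ and the data.

*Proof.* Let $\mathcal D$ denote the full samples and the estimator's randomness. Partial samples are independent of $U$ and can be included in that randomness. The centers are independent, so (22) gives the mutual information bound
$$
\sum_jI(U_j;\mathcal D)\le I(U;\mathcal D)\le n(R+\kappa)=o(N).
$$
By Pinsker's inequality, the law of $(U_j,\mathcal D)$ is within total variation $o(1)$ of the product of its marginals, on average over $j$.

Under the product law, $\mathbb E\widehat P(S_{U_j})\le\omega$. Hence $\widehat P(S_{U_J})\le e^{\epsilon\kappa}\omega$ with probability $1-o(1)$. Let $S$ be the union of the sets $S_{U_j}$ that satisfy this inequality. ∎

### E.3 Theorem 1

The vectors $U_J$ and $X_t^0$ have correlation $\rho\sin\beta$. Their information density $i$ has mean $\bar\imath=L_t(R)+R$.

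Take $S_u=\{y:i(u;y)\ge\bar\imath-\epsilon\kappa\}$. By Markov's inequality, Lemma 9 applies with $\omega=e^{-\bar\imath+\epsilon\kappa}$. It gives $\widehat P(S)\le2e^{-L_t(R)+3\epsilon\kappa}$. By (19) and the total variation estimate, $\mathbb E(P_U)_t(S)=1-o(1)$.

Data processing gives $\mathrm{KL}(\mu\|\widehat P)\ge\mu(S)\log(1/\widehat P(S))-\log2$ for every $\mu$. Hence
$$
\mathbb E\,\mathrm{KL}\big((P_U)_t\,\|\,\widehat P\big)\ge[L_t(R)-3\epsilon\kappa]_+-o(\kappa).
$$
Let $\epsilon\to0$. ∎

### E.4 Theorem 2

Let $\alpha'=\arccos e^{-(R+3\epsilon\kappa)/m}$, so that $\alpha'<\beta$. For $u\ne0$, let $y_\parallel=\langle y,u\rangle/|u|$, and let $y_\perp$ be the component of $y$ orthogonal to $u$. Define the 1-Lipschitz function
$$
f_u(y)=y_\parallel\cos\alpha'-|y_\perp|\sin\alpha',
$$
and put $S_u=\{f_u>0\}$.

The condition $y\in S_u$ means $\langle u,y\rangle>|u||y|\sin\alpha'$. By the spherical cap bound, Lemma 9 applies with $\omega=\cos^{m-1}\alpha'=O(e^{-R-3\epsilon\kappa})$. Thus $\widehat P(S)=o(1)$.

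Given $U$ and the data, couple $X\sim P_U$ optimally with $\widehat X\sim\widehat P$. Glue to this a coupling with $(J,X^0)$ in which $X=X^0$ with probability $1-o(1)$. By Lemma 9, $f_{U_J}(\widehat X)\le0$ with probability $1-o(1)$. Gaussian norm concentration gives
$$
f_{U_J}(X^0)=\sqrt m\,\sin(\beta-\alpha')+O_{\mathbb P}(1).
$$
Since $f_{U_J}$ is 1-Lipschitz and $\sqrt m\sin\beta=O(\sqrt\kappa)$,
$$
\mathbb E\,W_1(P_U,\widehat P)\ge\sqrt m\,\sin(\beta-\alpha')-o(\sqrt\kappa).
$$
Letting $\epsilon\to0$ gives $\mathcal R_{W_2}(n)\ge\mathcal R_{W_1}(n)\ge F(\log n)-o(\sqrt\kappa)$. ∎
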